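# The Built-in Multiple-Testing Correction of the PC Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Error guarantees for the PC algorithm treat the largest p-value observed for an edge as the p-value of that edge. This is conservative, and we determine by how much. In Gaussian networks, the search through subsets of a vertex's true neighbors acts as if the critical value $z$ had been raised to at least $z+\gamma s$. Here $s$ is the sum of the absolute correlations between the vertex and those neighbors that are unrelated to the other endpoint. We prove this in finite samples, and show that the best constant for weakly correlated neighborhoods is $\gamma=1/\sqrt{2\pi}$. Consequently, the PC algorithm at any fixed significance level, with no correction at all, recovers exactly the skeletons of certain connected $N$-vertex networks from polylogarithmically many samples. For modular networks we find the exact exponent of the number of false edges. The false discovery rate (FDR) of the uncorrected algorithm falls from one to zero at $s^2=4\pi\log N$, and its last false edge disappears at $s^2=8\pi\log N$. We also find the exponent for the $\mathrm{PC}_{\mathrm{fdr}}$ algorithm of Li and Wang, and show that the FDR of their heuristic modification can approach one.

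**Keywords:** Bayesian networks, false discovery rate, PC algorithm, type I error rate, sharp threshold

## 1. Introduction

When a Bayesian network is learned for a scientific purpose, each of its edges is reported as a finding, so the frequency of false edges matters. The PC algorithm (Spirtes et al., 2001) tests conditional independence at a level $\alpha$, often 5%. If each non-adjacent pair really became an edge with probability $\alpha$, a sparse network with $N$ vertices of degree $d$ would yield about $\alpha N^2/2$ false edges beside its $Nd/2$ true ones. Almost every finding would then be wrong.

Li and Wang (2009) responded by embedding an FDR procedure in the search. They assign to each edge the maximum p-value of its tests, and justify this with a single test: a false edge must pass the test given a separating set. Tsamardinos and Brown (2008) and Strobl et al. (2019) use the same bound, and Bortolato and Roma (2026) use its counterpart for e-values. Jahn et al. (2026) obtain guarantees under weak faithfulness assumptions, again by an explicit correction. Averin et al. (2026) survey the area. In the theory of high-dimensional consistency, multiplicity is handled by letting $\alpha$ tend to zero (Kalisch and Bühlmann, 2007; Colombo and Maathuis, 2014).

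However, a false edge must pass many tests, and Li and Wang remark that their bound is likely to be loose. The closest earlier work is that of Aliferis et al. (2010). They observed that local relatives of the PC algorithm admit few irrelevant variables, and attributed this to the number of tests such a variable faces. That qualitative idea is theirs. The tests are strongly dependent, so counting them does not give an error rate, and we know of no theorem that quantifies the effect.

In this paper, we ask how loose the maximum p-value is, and whether its looseness alone can pay for all $\binom N2$ comparisons. We show that it can, and find the exact point at which it does so for a class of networks. To our knowledge, this is the first proof that the PC algorithm can be consistent in high dimensions at a fixed significance level.

Section 2 states the results, Section 3 gives networks that satisfy the assumptions, and Section 4 discusses limitations. The theorems are proved in Appendix A.

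## 2. Actual Error Rates of the PC Algorithm

### 2.1 Notations and Preliminaries

The data are $m$ independent observations from a non-degenerate Gaussian Bayesian network with directed acyclic graph $G_{true}$. We use the following notations.

| Symbol | Meaning |
|---|---|
| $N$, $T$, $H=\binom N2$ | numbers of vertices, true edges and vertex pairs |
| $\mathrm{adj}(a,G)$ | vertices adjacent to $a$ in $G$ |
| $\rho_{ab\mid C}$, $\hat\rho_{ab\mid C}$ | population and sample partial correlations |
| $Z_{ab\mid C}$ | Fisher's statistic $\sqrt{m-\lvert C\rvert-3}\,\tanh^{-1}\hat\rho_{ab\mid C}$ |
| $z_u$ | the critical value $\Phi^{-1}(1-u/2)$ |
| $\lVert\cdot\rVert$ | Euclidean or operator norm |

Each test has p-value $2\Phi(-|Z_{ab|C}|)$. A test with $|C|\ge m-3$ may return any value. The levels $\alpha,q\in(0,1)$ are fixed throughout.

### 2.2 PC Algorithm and Its FDR Versions

All three algorithms start from the complete graph. At depth $\ell=0,1,\dots$ they visit the currently adjacent ordered pairs $(a,b)$ in a preassigned order, and test each pair given the $\ell$-subsets of the other current neighbors of $a$. They stop when no such subsets remain.

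- **PC** removes an edge when one of its p-values is at least $\alpha$.
- **$\mathrm{PC}_{\mathrm{fdr}}$** lists the largest p-value seen for each pair. Once the list is full, it runs the step-up procedure after every update. This keeps the $i$ smallest entries, where $i$ is the largest index with $p_{(i)}\le qi/H^*$, and removes the other edges. Here $H^*$ is the length of the list (the plain version), or that length times its harmonic number (Benjamini and Yekutieli, 2001).
- **$\mathrm{PC}_{\mathrm{fdr}*}$**, the heuristic modification, also drops removed edges from the list.

Let $\hat G_\ell$ be the graph after depth $\ell$, or the output if the search has already stopped. Let $|\hat G_\ell|$ be its number of edges. We need two properties.

**(P1)** Suppose that $a\sim b$ is in $\hat G_\ell$, $C\subseteq\mathrm{adj}(a,\hat G_\ell)\setminus\{b\}$ and $|C|\le\ell$. Then the p-value given $C$ is at most $\alpha$ for PC, at most $q$ for $\mathrm{PC}_{\mathrm{fdr}*}$, and at most $q|\hat G_\ell|/H$ for $\mathrm{PC}_{\mathrm{fdr}}$.

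**(P2)** If $j$ entries of the list are at most $qj/H^*$, the step-up procedure keeps them. In particular, it keeps every entry that is at most $q/N^4$.

The last part of (P1) holds because entries only increase, so the current graph of $\mathrm{PC}_{\mathrm{fdr}}$ is exactly the set kept by the latest call. The other statements follow directly from the definitions.

### 2.3 Type I Error Rate of a Single Edge

The relevant neighbors are those that can be added to a separating set without spoiling it. Fix a constant $K\ge2$.

**Definition 1** *A **screen** for a pair $a,b$ consists, after possibly exchanging $a$ and $b$, of disjoint sets $S,F\subseteq\mathrm{adj}(a,G_{true})\setminus\{b\}$ with $k=|F|\ge1$ that satisfy the conditions below. Here $\Gamma$ is the correlation matrix of $(X_a,X_F)$ given $X_S$, and $s=\sum_{i\in F}|\Gamma_{ai}|$.*

1. *The eigenvalues of $\Gamma$ lie in $[1/K,K]$.*
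2. *$|\Gamma_{ai}|\le Ks/k$ for every $i\in F$.*
3. *The multiple correlation $R$ of $X_b$ with $(X_a,X_F)$ given $X_S$ satisfies $mR^2\le K$.*

*We call $s$ the **strength** of the screen and $\eta=\|\Gamma-I\|$ its **coherence**.*

Condition 3 holds with $R=0$ if $S$ d-separates $b$ from $\{a\}\cup F$. It also allows faint dependence through long paths, in the spirit of the local separation used by Sondhi and Shojaie (2019).

**Theorem 1** *For every $K\ge2$ and $z_0>0$ there is $c>0$ with the following property. For every $\epsilon\in(0,1)$ there are $L,\eta_0>0$ such that, for every screen, every $z\ge z_0$ and every $m\ge|S|+Lk^2(k+z^2)$,*

$$P\big(|Z_{ab|S\cup C}|\ge z\text{ for all }C\subseteq F\big)\le L\exp\Big(-\frac{1-\epsilon}{2}(z+\gamma s)^2\Big).\tag{1}$$

*Here $\gamma=c$ is always admissible, and $\gamma=1/\sqrt{2\pi}$ is admissible if $\eta\le\eta_0$.*

For intuition, take $S=\emptyset$ and $\eta$ small. Then

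$$Z_{ab|C}\approx Z_{ab|\emptyset}-\sum_{i\in C}\Gamma_{ai}Z_{ib|\emptyset}.$$

The terms of the sum are small, so the statistic cannot jump across $(-z,z)$ as $C$ changes one element at a time. The positive terms add up to about $s/\sqrt{2\pi}$, and so do the negative terms in absolute value. A false edge therefore survives only if it starts that far beyond the critical value. Requiring a stable sign over all sets of controls is familiar from extreme bounds analysis (Leamer, 1985).

### 2.4 Asymptotic Performance

Consider a sequence of networks with $N\to\infty$. Set $z_0=z_{\max(\alpha,q)}$, fix $x>0$, and assume the following.

**(A1)** The maximum degree is $d=N^{o(1)}$.

**(A2)** Every true edge has $|\rho_{ab|C}|\ge\lambda$ whenever $|C|\le d$, and
$$\frac{m}{d^2(d+\log N)+d\lambda^{-2}\log N}\to\infty.$$

**(A3)** Every non-adjacent pair has a screen with $\gamma s\ge(x-o(1))\sqrt{2\log N}$, uniformly over pairs. Here $\gamma=1/\sqrt{2\pi}$ if the coherences tend to zero uniformly, and $\gamma=c$ otherwise.

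Assumptions (A1) and (A2) are sparsity and signal-strength conditions of the usual kind. Assumption (A3) takes the place of a vanishing significance level.

**Theorem 2** *Assume (A1)–(A3). Let $y=0$ for PC and $\mathrm{PC}_{\mathrm{fdr}*}$, and let $y=1$ for $\mathrm{PC}_{\mathrm{fdr}}$. For every $\epsilon>0$, with probability tending to one, the total number of false and missing edges is at most*
$$N^{2-(x+y)^2+\epsilon}.$$
*In particular, the FDR tends to zero and the power to one if $x+y>1$. The skeleton is recovered exactly with probability tending to one if $x+y>\sqrt2$.*

To show that the exponent is exact, call a sequence of networks **modular with weighted degree $s$** if its correlation matrices $\Sigma$ satisfy the following conditions.

- The vertices form independent modules of size $d+1=N^{o(1)}$, and no partial correlation within a module vanishes. Thus the skeleton is a union of cliques.
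- $\|\Sigma-I\|\to0$.
- Uniformly in $a$, we have $\sum_{i\ne a}|\Sigma_{ai}|=(1+o(1))s$ and $\max_{i\neq a}|\Sigma_{ai}|\le Ks/d$.

The next two theorems take the large-sample limit first, as Li and Wang do. An event holds *in the iterated limit* if $\lim_{N\to\infty}\liminf_{m\to\infty}$ of its probability is one.

**Theorem 3** *Consider modular networks with $s=x\sqrt{4\pi\log N}$, where $x>0$. Run PC (with $y=0$) or $\mathrm{PC}_{\mathrm{fdr}}$ (with $y=1$), and suppose that $x+y<\sqrt2$. For every $\epsilon>0$, in the iterated limit, all true edges are kept and the number of false edges lies between*
$$N^{2-(x+y)^2-\epsilon}\quad\text{and}\quad N^{2-(x+y)^2+\epsilon}.$$

Hence the constant $1/\sqrt{2\pi}$ in Theorem 1 cannot be increased. Since $T=N^{1+o(1)}$, Theorems 2 and 3 give the following limits for modular networks. None of the boundaries depends on $\alpha$ or $q$.

| $s^2/(4\pi\log N)$ | FDR of PC | PC exact | FDR of $\mathrm{PC}_{\mathrm{fdr}}$ | $\mathrm{PC}_{\mathrm{fdr}}$ exact |
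|---|---|---|---|---|
| $(0,\,3-2\sqrt2)$ | 1 | no | 0 | no |
| $(3-2\sqrt2,\,1)$ | 1 | no | 0 | yes |
| $(1,\,2)$ | 0 | no | 0 | yes |
| $(2,\,\infty)$ | 0 | yes | 0 | yes |

### 2.5 The Heuristic Modification without Screens

Li and Wang found that $\mathrm{PC}_{\mathrm{fdr}*}$ tracks the nominal FDR in simulations, and left its asymptotic validity unproved. Theorem 2 establishes it when screens are strong. In general it is false, even if all degrees are large.

**Theorem 4** *Let $k=\lfloor\sqrt n\rfloor$ mutually adjacent hubs be the parents of each of $n$ further vertices, with no other edges, and take any faithful Gaussian distribution. For every $q,\epsilon\in(0,1)$, in the iterated limit, more than a fraction $1-\epsilon$ of the edges reported by plain $\mathrm{PC}_{\mathrm{fdr}*}$ are false.*

In this network, separating two non-adjacent vertices uses up all their true neighbors, so none remains to form a screen. Bortolato and Roma (2026) point out a related danger in applying an e-value procedure only to previously selected edges.

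## 3. Example Networks

### 3.1 Connected Two-Layer Networks

**Proposition 1** *For every $\alpha\in(0,1)$ there are connected Gaussian networks with $N\to\infty$ and degree $O(\log N)$ whose skeletons PC at level $\alpha$ recovers exactly, with probability tending to one, whenever $m/\log^3N\to\infty$.*

**Proof** Take a connected $d$-regular bipartite graph of girth $g\ge\log_2d+15$. Such graphs exist on $d^{O(\log d)}$ vertices, by Erdős and Sachs (1963) and a bipartite double cover. By passing to connected covers, we can make $d/\log N$ tend to any positive constant.

Every $d$-regular bipartite graph has a signing whose adjacency matrix has norm at most $2\sqrt{d-1}$ (Marcus et al., 2015). Direct the edges from one side (the roots) to the other (the sinks). Give them these signs and magnitude $w=1/(10\sqrt d)$, and let all noises have unit variance. With $A$ the signed biadjacency matrix, the precision matrix is

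$$\Theta=\begin{pmatrix}I+w^2A^\top A&-wA^\top\\-wA&I\end{pmatrix}.$$

Even after deleting one edge, $\|A\|\le3\sqrt d$, so $\|I-\Theta\|\le1/2$.

For an edge $a\to b$, write $X_b=\pm wX_a+X_b'$. Replacing $X_b$ by $X'_b$ gives the network without that edge, in which $a$ and $b$ are at distance at least $g-1$. Its covariance given $X_C$ is the inverse of a principal submatrix of its precision matrix. Expand this inverse as a Neumann series, as in walk-sum analysis (Malioutov et al., 2006). Each factor moves at most distance two, so

$$|\mathrm{Cov}(X_a,X_b'\mid X_C)|\le2\cdot2^{-(g-1)/2}\le\frac1{64\sqrt d}.$$

Conditional variances lie in $[2/3,1.01]$. Hence $|\rho_{ab|C}|\ge1/(20\sqrt d)$ for every $C$, which gives (A2).

Now take a non-adjacent pair. If $a$ is a root, let $S=\emptyset$ and let $F$ consist of the children of $a$ that are uncorrelated with $b$. If both vertices are sinks, let $S$ consist of their common parent, if any, and let $F$ consist of the other parents of $a$. The girth gives $|F|\ge d-1$ in both cases. These are screens with $K=2$, $R=0$ and $s\ge\sqrt d/11$ for large $d$. If $d/\log N$ tends to a large enough constant, Theorem 2 applies with $x>\sqrt2$. ∎

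### 3.2 Modular Networks

Modular networks exist for every $x>0$. Take $d+1$ to be a power of two of order $\log^2N$. Let the off-diagonal correlations in each module be $s/d$ times the entries of a symmetric Hadamard matrix. Then

$$\|\Sigma-I\|\le(s/d)(\sqrt{d+1}+1)\to0.$$

An arbitrarily small generic perturbation within the modules makes all their partial correlations nonzero.

## 4. Conclusions and Discussions

The subset search of the PC algorithm is itself a multiple-testing correction, whose size is governed by a weighted degree. In the networks studied here, a weighted degree of order $\sqrt{\log N}$ does the work of a Bonferroni correction. Under (A1)–(A3), the FDR of $\mathrm{PC}_{\mathrm{fdr}}$ tends to zero at every nominal level.

These results do not justify omitting corrections in general. They concern Gaussian models, they need screens, and we have not estimated how large $N$ must be for the limits to be accurate. The sharp constant requires vanishing coherence, which at the thresholds forces $d/\log N\to\infty$. The matching lower bound is proved only for modular networks and in the iterated limit.

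Theorem 1 never assumes that $a$ and $b$ are non-adjacent. It therefore also shows that the search removes very faint true edges at well-connected vertices. Calibrating the maximum p-value to recover some of this power is a natural next step.

## Appendix A. Proof of Theorems

We use three standard facts.

**(F1)** If $f$ is 1-Lipschitz and $g$ is a standard Gaussian vector, each tail of $f(g)-Ef(g)$ beyond $t\ge0$ has probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 5.6).

**(F2)** After regression on an intercept and $X_S$, the residuals of the other variables are, in suitable orthonormal coordinates, $m-1-|S|$ independent centered Gaussian observations with the conditional covariance (Anderson, 1984, Chapter 4).

**(F3)** A sample correlation from $n$ centered Gaussian observations has error greater than $t\in(0,1]$ with probability at most $L_0e^{-c_0nt^2}$, for absolute constants $L_0,c_0$. This follows from Bernstein's inequality for the three second moments.

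We also use the inequality

$$(t-B)_+^2\ge(1-\epsilon)t^2-B^2/\epsilon\qquad(t,B\ge0).\tag{2}$$

It shows that bounded additive losses in $z+\gamma s$ can be absorbed into $L$ and $\epsilon$ in (1).

For the two lemmas, let $v_0,\dots,v_k$ be unit vectors whose Gram matrix $\Gamma$ has eigenvalues in $[1/K,K]$. Put

$$\rho_i=\langle v_0,v_i\rangle\ \ (1\le i\le k),\qquad s=\sum_i|\rho_i|,\qquad\bar\rho=\max_i|\rho_i|,\qquad\eta=\|\Gamma-I\|.$$

For $C\subseteq\{1,\dots,k\}$, let $P_C$ project onto the span of $\{v_i:i\in C\}$. Put $r_C=v_0-P_Cv_0$ and $\bar r_C=r_C/\|r_C\|$, and note that $K^{-1/2}\le\|r_C\|\le1$. For a standard Gaussian vector $g$, define

$$Q(z)=P\big(|\langle g,\bar r_C\rangle|\ge z\text{ for all }C\big).$$

**Lemma 1** *For $\delta\in(0,1]$, put $w=\delta s/\sqrt{2\pi}-\delta^{3/2}K\eta k\bar\rho$. Then for $z>0$,*

$$Q(z)\le2\exp\Big(-\tfrac12\big(z+(w-\sqrt K)_+\big)^2\Big)+2k\exp\Big(-\frac{2z^2}{K^5\bar\rho^2}\Big).\tag{3}$$

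**Proof** Write $h_i=\langle g,v_i\rangle$.

*Sign changes.* Fix $C\ne\emptyset$, and put $\beta=\Gamma_{CC}^{-1}\rho_C$ and $\theta=\Gamma_{CC}^{-1}h_C$. For $i\in C$, let $e_i=v_i-P_{C\setminus i}v_i$. The operator $P_C-P_{C\setminus i}$ projects onto $e_i$. Moreover $\langle e_i,v_0\rangle=\beta_i\|e_i\|^2$ and $\langle e_i,g\rangle=\theta_i\|e_i\|^2$. Therefore

$$\sum_{i\in C}|\langle g,r_{C\setminus i}-r_C\rangle|=\sum_{i\in C}|\beta_i\theta_i|\,\|e_i\|^2\le\|\beta\|\|\theta\|\le K^2|C|\,\bar\rho\max_j|h_j|.$$

So some element can be deleted from $C$ while changing $\langle g,r_C\rangle$ by at most $K^2\bar\rho\max_j|h_j|$. Outside an event whose probability is bounded by the second term of (3), this quantity is less than $2z/\sqrt K$.

On the event defining $Q(z)$, every $|\langle g,r_C\rangle|$ is at least $z/\sqrt K$, so such a deletion cannot change the sign. By induction on $|C|$, all the $\langle g,r_C\rangle$ then have the same sign.

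*A common sign.* Put $f=\max_C\langle-g,\bar r_C\rangle$. By symmetry, it remains to bound $2P(f\le-z)$. The function $f$ is 1-Lipschitz and $Ef\ge0$, so by (F1) it suffices to prove $Ef\ge w-\sqrt K$.

Put $f_0=\max_C\langle-g,r_C\rangle$. Then $f\ge f_0-\sqrt K(f_0)_-$ and $E(f_0)_-\le E|\langle g,v_0\rangle|\le1$. It thus suffices to prove $Ef_0\ge w$.

Let $D=\Gamma-I$, which has zero diagonal. Then

$$\langle-g,r_C\rangle=-\langle g,v_0\rangle+h_C^\top\rho_C-h_C^\top\Gamma_{CC}^{-1}D_{CC}\rho_C.\tag{4}$$

We choose $C$ with random selectors, a device familiar from Bourgain and Tzafriri (1987). Let $J=\{i:\rho_ih_i>0\}$, and put each element of $J$ into $C$ independently with probability $\delta$. Then $E[h_C^\top\rho_C]=\delta s/\sqrt{2\pi}$ and $E\|h_C\|^2\le\delta k$. Also

$$E\big[\|D_{CC}\rho_C\|^2\,\big|\,g\big]=\delta^3\|D_{JJ}\rho_J\|^2+\delta^2(1-\delta)\sum_{i,j\in J}D_{ij}^2\rho_j^2\le\delta^2\eta^2k\bar\rho^2.$$

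By the Cauchy–Schwarz inequality, the last term of (4) has expected absolute value at most $\delta^{3/2}K\eta k\bar\rho$. Taking expectations in (4) gives $Ef_0\ge w$. ∎

**Lemma 2** *Suppose that $k\bar\rho\le K(s+1)$. With constants quantified as in Theorem 1, $Q(z)$ is at most the right side of (1) for all $z\ge z_0$.*

**Proof** Since $\|\rho\|\le\eta\le K$, we have $s\le\eta\sqrt k$ and $\bar\rho^2\le2K^2(\eta^2+1/k)/k$. Hence

$$w\ge\frac{\delta s}{\sqrt{2\pi}}-\delta^{3/2}K^2\eta(s+1),\qquad\frac{2z^2}{K^5\bar\rho^2}\ge\frac{z^2k}{K^7(\eta^2+1/k)}=:\Psi.$$

If $k$ is below a given constant $k_0$, then $s$ is bounded, and the claim follows from $Q(z)\le2e^{-z^2/2}$ and (2). We may therefore assume $k\ge k_0$. The second term of (3) is at most $2e^{-(z+\gamma s)^2/2}$ provided that

$$\Psi\ge\log k+z^2+\gamma^2s^2.\tag{5}$$

*General coherence.* Take $\delta=(10K^3)^{-2}$, so that $w\ge\delta s/4-1$. We have $\Psi\ge z^2k/(2K^9)$ and $s^2\le K^2k$. Thus (5) holds for a large $k_0$ and a small $\gamma=c\le\delta/4$, both depending only on $K$ and $z_0$.

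*Small coherence.* Take $\delta=1$, $\gamma=1/\sqrt{2\pi}$ and $k_0=\eta_0^{-2}$. For small $\eta_0$ we have $w\ge(1-\epsilon/4)\gamma s-1$. Also $\Psi\ge z^2k/(2K^7\eta_0^2)\ge z^2+2k$, which gives (5).

In both cases, (2) bounds the first term of (3) as required. ∎

**Proof of Theorem 1** Apply (F2) with $n=m-1-|S|$. Let $v_0,\dots,v_k\in\mathbb R^n$ be the normalized residual columns of $X_a$ and $X_F$, with Gram matrix $\hat\Gamma$. Let $g$ be the residual column of $X_b$ divided by its conditional standard deviation. Then

$$\hat\rho_{ab|S\cup C}=\frac{\langle g,\bar r_C\rangle}{\|g-P_Cg\|}.$$

*The case $R=0$.* Here $g$ is standard Gaussian and independent of the $v_i$. Fix a small $\tau>0$. By (F3) and the lower tail of the $\chi^2_{n-k}$ distribution, the bounds

$$\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\le\tau/k,\qquad\|g-P_Fg\|\ge(1-\tau)\sqrt n$$

fail with probability $O(k^2e^{-c_1n\tau^2/k^2})$, for an absolute $c_1>0$. Since $(z+s)^2/2\le z^2+K^2k$, this is $O(e^{-(z+s)^2/2})$ when $L$ is large.

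The first bound changes the eigenvalues, $\eta$, $s$ and $k\bar\rho$ by at most $\tau$ each. So $\hat\Gamma$ satisfies the hypotheses of Lemma 2 with $2K$ in place of $K$. Under the second bound, and for large $L$, the inequality $|Z_{ab|S\cup C}|\ge z$ implies

$$|\langle g,\bar r_C\rangle|\ge(1-\tau)\sqrt n\tanh(z/\sqrt n)\ge(1-\tau)^2z.$$

Apply Lemma 2 conditionally on the $v_i$, with parameters $2K$, $z_0/2$ and $\epsilon/4$. Take $\tau$ small, and take $\eta_0$ to be half the value given by the lemma. Using (2), we obtain (1) with $\epsilon/2$ in place of $\epsilon$.

*The general case.* Let $P_0$ be the law under which $g$ is independent of the other residual columns, with the same two marginal laws. The likelihood ratio $\Lambda=dP/dP_0$ is that of $n$ standard bivariate normal observations with correlation $R$ against correlation zero. A Gaussian integral gives

$$E_0\Lambda^\nu=\big[(1-R^2)^{\nu-1}\big(1-(\nu-1)^2R^2\big)\big]^{-n/2}\qquad\text{when }(\nu-1)R<1.$$

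Take $\nu=2/\epsilon$. Since $nR^2\le K$ and $n$ is large, this moment is bounded by a constant. Hölder's inequality, $P(\mathcal A)\le(E_0\Lambda^\nu)^{1/\nu}P_0(\mathcal A)^{1-\epsilon/2}$, now gives (1). ∎

**Proof of Theorem 2**

*True edges through depth $d$.* There are at most $N^{d+2}$ tests of true edges with $|C|\le d$. By (A2), (F2) and (F3), with probability tending to one, all of them have $|\hat\rho_{ab|C}|\ge\lambda/2$, and hence p-values below $\min(\alpha,q)/N^4$. We work on this event. Then $\hat G_d$ contains every true edge, by (P2) in the case of the FDR versions.

Two isolated vertices would have no screen, so $(N-1)/2\le T\le Nd$.

*False edges at depth $d$.* Let $Y(u)$ count the non-adjacent pairs for which all the tests of the screen have p-values at most $u$. Assumption (A2) provides the sample size needed in Theorem 1, and $\epsilon$ there is arbitrary. Hence, uniformly for $q/N\le u\le\max(\alpha,q)$,

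$$EY(u)\le N^{2+o(1)}\exp\Big(-\tfrac12\big(z_u+x\sqrt{2\log N}\big)^2\Big)\le uN^{2-x^2+o(1)}.\tag{6}$$

By (P1), $\hat G_d$ has at most $Y(\max(\alpha,q))$ false edges, and this variable has mean at most $N^{2-x^2+o(1)}$.

For $\mathrm{PC}_{\mathrm{fdr}}$, put $u_j=q\min(1,2^{j+1}T/H)$. If $2^jT<|\hat G_d|\le2^{j+1}T$ for some $j\ge1$, then (P1) gives

$$Y(u_j)\ge2^{j-1}T\ge Hu_j/4.$$

By (6) and Markov's inequality, this has probability at most $N^{-x^2+o(1)}$. There are $O(\log N)$ relevant values of $j$, so $|\hat G_d|\le2T$ with probability tending to one. In that case there are at most $Y(2qT/H)$ false edges. Since $z_{2qT/H}=(1+o(1))\sqrt{2\log N}$, the first bound in (6) shows that this variable has mean at most $N^{2-(x+1)^2+o(1)}$.

*Later depths.* No false edge is ever added. A true edge can be lost only if it is tested beyond depth $d$. This requires an endpoint with more than $d$ current neighbors, and such an endpoint meets a false edge of $\hat G_d$. The final number of errors is therefore at most $2d+1=N^{o(1)}$ times the number of false edges in $\hat G_d$.

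Markov's inequality gives the stated bound. The claims about the FDR and the power follow from $T\ge(N-1)/2$. ∎

**Proof of Theorem 3** The other vertices of a module form a screen, with $S=\emptyset$ and $2K$ in place of $K$. Assumption (A2) holds whenever $m$ grows fast enough with $N$, so Theorem 2 gives the upper bound.

We prove the lower bound. For fixed $N$, all p-values of true edges tend to zero in probability, so those edges are kept. Note that $s\le(1+o(1))\sqrt d\,\|\Sigma-I\|$, so $s^2/d\to0$.

*The limit as $m\to\infty$.* In a module $A$, write the standardized variables as $X_i=\langle v_i,\xi_A\rangle$, with $v_i\in\mathbb R^{d+1}$ unit vectors and $\xi_A$ standard Gaussian. Let $\bar r_{i,C}$ be the normalized residual of $v_i$ on the vectors indexed by $C\cap A$.

When $\rho_{ij|C}=0$, the statistic $Z_{ij|C}$ equals $m^{-1/2}$ times the sum of products of the standardized population residuals, up to $o_P(1)$. By the central limit theorem, jointly over all $i\in A$ and $j\in B$ with $A\neq B$, and over all $C$,

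$$Z_{ij|C}\ \Longrightarrow\ \bar r_{i,C}^{\top}W_{AB}\,\bar r_{j,C}.\tag{7}$$

The matrices $W_{AB}$, one for each unordered pair of modules, are independent and have independent standard normal entries.

*An event that produces a false edge.* Let $z=z_\alpha$ for PC, and $z=z_{qT/H^*}$ for $\mathrm{PC}_{\mathrm{fdr}}$. Then $z=(y+o(1))\sqrt{2\log N}$. An edge survives if all its tested statistics exceed $z$ in absolute value. For $\mathrm{PC}_{\mathrm{fdr}}$ this follows from (P2), applied to that edge together with the $T$ true edges.

Fix a small $\tau>0$ and put $\ell=\lceil\tau d\rceil$. Let $F_i$ consist of the $\ell$ neighbors of $i$ with the largest absolute correlations. For each pair of modules, fix $a\in A$ and $b\in B$, and let $\mathcal E_{AB}$ be the event that both of the following hold.

- **(E1)** Every $(i,j)\in A\times B$ other than $(a,b)$ has $|Z_{ij|C}|<z_0$ for some $C$, where $C\subseteq F_i$ if $j\ne b$ and $C\subseteq F_b$ if $j=b$.
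- **(E2)** $Z_{ab|C}>z$ for every $C$ that has at most $\ell$ elements or meets at most one of $A$ and $B$.

By (E1) and (P1), no edge between $A$ and $B$ other than $a\sim b$ remains after depth $\ell$. Every later conditioning set for $a\sim b$ therefore meets at most one of the two modules. By (E2), the edge $a\sim b$ survives.

These events are defined by strict inequalities. By the portmanteau theorem, it suffices to bound from below the number that occur under the limit law (7), where they are independent.

*The probability of the event.* Put

$$t_0=z+\Big(\frac1{\sqrt{2\pi}}+7K\sqrt\tau\Big)s.$$

Condition on $v_a^\top W_{AB}v_b=t$, where $t\in[t_0,t_0+1]$, so that $t=O(s)$. The conditional law of $W_{AB}$ is that of

$$W_t=W+(t-\zeta)v_av_b^\top,\qquad\zeta=v_a^\top Wv_b,$$

where $W$ has independent standard normal entries. Put $h_i=v_i^\top Wv_b$ and $\rho_i=\Sigma_{ai}$ for $i\in A\setminus\{a\}$. With probability tending to one, $W$ has the following three properties.

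1. $|\zeta|\le\sqrt s$ and $\|W\|\le3\sqrt d$.
2. $\sum_i(\rho_ih_i)_+\le(1+o(1))s/\sqrt{2\pi}$, and likewise with the modules exchanged.
3. (E1) holds for $W$ with $z_0/2$ in place of $z_0$.

Property 1 follows from $E\|W\|\le2\sqrt{d+1}$ and (F1). Property 2 follows from (F1), since the sum has Lipschitz constant at most $\|\rho\|\,\|\Sigma\|^{1/2}=o(1)$. For property 3, each $F_i$ has strength at least $(1-o(1))s\ell/d$. Lemma 2 then bounds the failure probability by $N^{-\Omega(1)}$ for each of the $N^{o(1)}$ pairs.

Passing from $W$ to $W_t$ changes each statistic in (E1) by at most $|t-\zeta|Ks/d=o(1)$. Indeed, the change contains a factor $\langle v_b,v_j\rangle$ with $j\ne b$, or a factor $\langle v_a,v_i\rangle$ with $i\ne a$. Thus (E1) holds for $W_t$.

For (E2), let $\pi_a$ and $\pi_b$ be the projections of $v_a$ and $v_b$ onto the spans indexed by $C\cap A$ and $C\cap B$. Then

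$$\|\pi_a\|\le(1+o(1))\sqrt{|C\cap A|}\;Ks/d=O(s/\sqrt d)=o(1),$$

and similarly for $\pi_b$. In particular, $|\pi_a^\top W\pi_b|=O(s^2/\sqrt d)=o(s)$. Expanding gives, uniformly in $C$ and $t$,

$$(v_a-\pi_a)^\top W_t(v_b-\pi_b)=t-\pi_a^\top Wv_b-v_a^\top W\pi_b+o(s).\tag{8}$$

If $|C|\le\ell$, the two middle terms have total absolute value at most $(6+o(1))K\sqrt\tau\,s$. If $C$ misses $B$, then $\pi_b=0$, and with $C'=C\cap A$,

$$\pi_a^\top Wv_b=h_{C'}^\top\Sigma_{C'C'}^{-1}\rho_{C'}\le\sum_i(\rho_ih_i)_++o(1)\|h\|\|\rho\|\le(1+o(1))\frac s{\sqrt{2\pi}}.$$

Here we used $\|h\|=O(\sqrt d)$ and $\|\rho\|=O(s/\sqrt d)$. The case in which $C$ misses $A$ is symmetric. In every case (8) exceeds $z$ for large $N$, and normalizing the residuals only increases it. Thus (E2) holds for $W_t$.

Consequently, for large $N$,

$$P(\mathcal E_{AB})\ge\tfrac12\big(\Phi(t_0+1)-\Phi(t_0)\big)=N^{-(x+y+O(\sqrt\tau))^2+o(1)}.$$

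There are $N^{2-o(1)}$ independent events. For small $\tau$, the expected number that occur tends to infinity and exceeds $2N^{2-(x+y)^2-\epsilon}$. Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 4** The non-adjacent pairs are the $M=\binom n2$ pairs of non-hubs. Such a pair is d-separated exactly by the sets that contain all the hubs. Given any of these sets, the population residuals of the pair are its two noise variables.

As in (7), when $m\to\infty$, all the p-values of the $i$th pair given separating sets converge jointly to a single variable $U_i$. The $U_i$ are independent and uniform on $[0,1]$. All other p-values tend to zero. Almost surely no $U_i$ equals $q/2$ or $q$, so we may use these limits in comparisons with $q/2$ and $q$.

By (P2), no pair is removed before its first test given a separating set. These first tests occur at depth $k$ in a preassigned order, and we number the pairs in that order. Kolmogorov's inequality shows that

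$$T-1+\sum_{i\le j}\big(2\cdot\mathbf 1\{U_i\le q/2\}-\mathbf 1\{U_i\le q\}\big)\ge0\qquad\text{for all }j\le M,\tag{9}$$

except with probability at most $M/(T-1)^2$. This tends to zero because $T\ge kn$.

We claim that under (9), no entry that is at most $q/2$ is ever removed. Assume this up to some call of the step-up procedure, at which $j$ pairs have been tested given a separating set. The number of listed entries that are at most $q/2$ is

$$I=T+M-j+\#\{i\le j:U_i\le q/2\}.$$

Entries above $q$ are dropped at the call that follows their appearance. So the length $H'$ of the list satisfies

$$H'\le T+M-j+\#\{i\le j:U_i\le q\}+1.$$

By (9), $H'\le2I$. Hence $q/2\le qI/H'$, and (P2) shows that all $I$ entries are kept. This proves the claim by induction.

The output therefore contains at least $(1-o_P(1))qM/2$ false edges. It contains only $T=O(n^{3/2})$ true edges, so the proportion of false edges tends to one. ∎

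## References

C. F. Aliferis, A. Statnikov, I. Tsamardinos, S. Mani, and X. D. Koutsoukos. Local causal and Markov blanket induction for causal discovery and feature selection for classification. Part II: Analysis and extensions. *Journal of Machine Learning Research*, 11:235–284, 2010.

T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 2nd edition. Wiley, 1984.

P. Averin, T. Moysiadis, and I. Katakis. Conditional independence tests for constraint-based causal discovery: A survey. arXiv:2608.11156, 2026.

Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *The Annals of Statistics*, 29:1165–1188, 2001.

E. Bortolato and E. Roma. Copula e-values for conditional independence, with error control on the causal skeleton. arXiv:2612.10837, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

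J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57:137–224, 1987.

D. Colombo and M. H. Maathuis. Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research*, 15, 2014.

P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12:251–257, 1963.

E. Jahn, V. Chandrasekaran, F. Eberhardt, and L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8:613–636, 2007.

E. E. Leamer. Sensitivity analyses would help. *American Economic Review*, 75:308–313, 1985.

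J. Li and Z. J. Wang. Controlling the false discovery rate of the association/causality structure learned with the PC algorithm. *Journal of Machine Learning Research*, 10:475–514, 2009.

D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7:2031–2064, 2006.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182:307–325, 2015.

A. Sondhi and A. Shojaie. The reduced PC-algorithm: Improved causal structure learning in large random networks. *Journal of Machine Learning Research*, 20, 2019.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2001.

E. V. Strobl, P. L. Spirtes, and S. Visweswaran. Estimating and controlling the false discovery rate of the PC algorithm using edge-specific p-values. *ACM Transactions on Intelligent Systems and Technology*, 10(5), 2019.

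I. Tsamardinos and L. E. Brown. Bounding the false discovery rate in local Bayesian network learning. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 2008.
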